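\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}

\title{A Necessary and Sufficient Sign Condition for Local Non-Singularity\\ of Nonlinear Constraint Systems}
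\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local non-singularity condition (LNSC) bounds the violation of a constraint system by its stationarity residual, and it underlies recent complexity bounds for first-order methods. Zuo, Lin, Liu and Xu derived it from four other conditions, none of which is necessary. We give a constraint qualification that, under their compactness assumption, is necessary and sufficient. It involves only the Jacobian at a feasible point, the normal cones of the underlying convex set, and the signs of the constraints nearby. The sizes of the violations play no role. The result holds for continuously differentiable constraints over any closed convex set. It also holds for nonlinear matrix inequalities, with positive eigenspaces in place of signs, and it characterizes the local error bound. For scalar constraints over sets such as polyhedra and balls, the condition reduces to one linear feasibility problem per sign pattern. For the nonnegative Burer--Monteiro clustering model, we find the exact radius on which LNSC holds and an asymptotically sharp constant.
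\end{abstract}

\section{Introduction}

This paper determines which smooth constraint systems satisfy the local non-singularity condition (LNSC). The basic system is
\begin{equation}\label{C0}
x\in\cX,\qquad g(x)=0,\qquad h(x)\le0, \tag{C0}
\end{equation}
with a nonempty closed convex set $\cX\subseteq\RR^d$ and $C^1$ mappings $g:\RR^d\to\RR^n$ and $h:\RR^d\to\RR^m$. Our argument applies to the more general matrix inequality
\begin{equation}\label{CM}
x\in\cX,\qquad F(x)\preceq0, \tag{CM}
\end{equation}
where $F$ is a $C^1$ mapping from $\RR^d$ to the space $\Sym^p$ of symmetric $p\times p$ matrices. We identify \eqref{C0} with the case $F=\Diag(g,-g,h)$. Mixtures of scalar and matrix constraints correspond to block-diagonal $F$. The feasible set is always denoted by $\cK$.

Non-singularity conditions were used by Sahin et al.~\cite{sahin} and Lin et al.~\cite{lin} to analyze augmented Lagrangian and penalty methods. They also appear as Polyak--{\L}ojasiewicz (PL) inequalities for the squared violation \cite{ahps,goyens,kanzow}. Under LNSC and standard smoothness assumptions, the method of \cite{zuoalg} reaches an $\epsilon$-KKT point from a nearly feasible start with $O(\epsilon^{-2})$ oracle calls. Our starting point is the report of Zuo, Lin, Liu and Xu \cite{zuo}. Under compactness or boundedness assumptions, they obtain LNSC from each of three constraint qualifications (CQs) and from a global non-singularity condition. They also show by examples that none of the four is necessary.

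Two other lines of work are close to ours. The first concerns quasinormality \cite{hestenes,bo}. This CQ forbids a nonzero abnormal multiplier whose nonzero entries agree in sign with the corresponding constraints along a sequence converging to the feasible point. It implies a local error bound \cite{minchenko,ye}, but it is not necessary for one \cite{minchenko}. A version for matrix inequalities, again as a sufficient condition, is due to dos Santos \cite{santos}. Building on the informative multipliers of Bertsekas and Ozdaglar \cite{bo}, Andreani et al.~\cite{ahss} introduced relaxed quasinormality. It forbids only those sequences along which the violations of the constraints with zero multiplier are of smaller order than all the other violations. For scalar constraints with locally Lipschitz gradients and $\cX=\RR^d$, Andreani, Haeser, Prado and Secchin \cite{ahps} proved that relaxed quasinormality, the PL inequality and the error bound are equivalent.

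The second line characterizes error bounds through subdifferentials. Li, Meng and Yang \cite[Proposition~3.1]{lmy} treat a pointwise maximum of smooth functions on $\RR^d$. They show that an error bound is equivalent to a lower bound on the subgradients at nearby infeasible points, and also to a condition on the limits of the sets of \emph{most violated} constraints.

The exact criteria of \cite{ahps,lmy} compare the sizes of different violations. We show that it suffices to know \emph{which} constraints are violated, and on which side. In particular, the smaller-order violations in relaxed quasinormality can be replaced by exact feasibility. Our characterization also allows an arbitrary closed convex set $\cX$ and matrix constraints, and it needs no Lipschitz continuity of the derivatives.

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. On vectors, $[\cdot]_+$ and $\sgn$ act componentwise, with $\sgn0=0$. The derivative of $F$ is $J_F(x):\RR^d\to\Sym^p$, with adjoint $J_F(x)^*$. The normal and tangent cones of $\cX$ are $\cN_\cX(x)$ and $\cT_\cX(x)$, and $\cN^\circ$ is the polar of a cone $\cN$. Moreau's decomposition shows that, for $x\in\cX$, $a\in\RR^d$ and $c\ge0$,
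\begin{equation}\label{eq:moreau}
\dist(a,-\cN_\cX(x))\le c
\quad\Longleftrightarrow\quad
\langle a,z-x\rangle\ge-c\|z-x\|\ \ \text{for all }z\in\cX .
\end{equation}

Let $M\in\Sym^p$ have eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_p(M)$ and orthonormal eigenvectors $u_1,\dots,u_p$. We set
\[
[M]_+:=\sum_i[\lambda_i(M)]_+u_iu_i^\top,\qquad
\Pi(M):=\sum_{i:\,\lambda_i(M)>0}u_iu_i^\top,\qquad
\Pi_\ell(M):=\sum_{i\le\ell}u_iu_i^\top .
\]
The last matrix is well defined if $\ell\in\{0,p\}$ or $\lambda_\ell(M)>\lambda_{\ell+1}(M)$. If $M\succeq0$, then $\Pi(M)$ is the orthogonal projector onto the range of $M$.

\section{Constraint Qualifications and Regularity Conditions}

The violation and the stationarity residual of \eqref{CM} are
\[
\varphi(x):=\|[F(x)]_+\|,\qquad
\cR(x):=\dist\big(J_F(x)^*[F(x)]_+,\,-\cN_\cX(x)\big).
\]
For \eqref{C0}, let $v(x):=(g(x),[h(x)]_+)$ and let $J(x)$ be the Jacobian of $(g,h)$. Then $\varphi(x)=\|v(x)\|$ and $\cR(x)=\dist(J(x)^\top v(x),-\cN_\cX(x))$.

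As in \cite{zuo}, we call a CQ \emph{uniform} if it holds at every $\bar x\in\cK$. Items (i)--(iii) below are the conditions compared there, with (i) written for \eqref{CM}. Item (iv) is the one we propose.

\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item \textbf{LNSC and GNSC.} LNSC holds if there are $\sigma,B>0$ such that
\begin{equation}\label{eq:lnsc}
\sigma\varphi(x)\le\cR(x)\qquad\text{for all }x\in\cX\text{ with }\varphi(x)\le B .
\end{equation}
The global non-singularity condition (GNSC) is the case $B=\infty$.

\item \textbf{RCQ and MFCQ.} For \eqref{C0} with $m=0$, Robinson's CQ (RCQ) at $\bar x$ is $J_g(\bar x)\cT_\cX(\bar x)=\RR^n$. For $n=0$, the Mangasarian--Fromovitz CQ (MFCQ) asks for $\xi\in\cT_\cX(\bar x)$ with $\langle\nabla h_i(\bar x),\xi\rangle<0$ whenever $h_i(\bar x)=0$.

\item \textbf{Extended relaxed constant rank CQ (rCRCQ).} Let $m=0$ and $\cE:=\aff(\cX)-\bar x$. The spaces $J_g(y)\cE$ for $y\in\aff(\cX)$ near $\bar x$, and $J_g(y)\big(\cT_\cX(y)\cap-\cT_\cX(y)\big)$ for $y\in\cX$ near $\bar x$, must all have the same dimension.

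\item \textbf{Sign-pattern CQ (SPCQ).} A \emph{certificate} at $\bar x\in\cK$ is a nonzero matrix $\Lambda\succeq0$ together with a sequence $x_k\to\bar x$ in $\cX$ such that
\begin{align}
&\dist\big(J_F(\bar x)^*\Lambda,\,-\cN_\cX(x_k)\big)\to0, \label{eq:normal}\\
&\Pi(F(x_k))\to\Pi(\Lambda). \label{eq:sign}
\end{align}
SPCQ holds at $\bar x$ if there is no certificate at $\bar x$.
\end{enumerate}
Limits of eigenvectors along sequences have been used before to formulate CQs for matrix inequalities; see \cite{ahmr}.

For \eqref{C0}, a certificate amounts to a nonzero $\mu\in\RR^{n+m}$ and a sequence $x_k\to\bar x$ in $\cX$ with
\begin{equation}\label{eq:scalar}
\sgn v(x_k)=\sgn\mu\ \ \text{for all }k,\qquad
\dist\big(J(\bar x)^\top\mu,\,-\cN_\cX(x_k)\big)\to0 .
\end{equation}
To see this, note that $\Pi(F(x_k))$ is a diagonal $0$--$1$ matrix, so it equals $\Pi(\Lambda)$ for large $k$. Hence $\Lambda_{ii}>0$ exactly when $F_{ii}(x_k)>0$. If the diagonal of $\Lambda$ is $(\mu^+,\mu^-,\mu^h)$, then $\mu^+$ and $\mu^-$ have disjoint supports, and $\mu=(\mu^+-\mu^-,\mu^h)$ satisfies \eqref{eq:scalar} along a tail of the sequence. Conversely, given $\mu=(\mu^g,\mu^h)$, take $\Lambda=\Diag([\mu^g]_+,[-\mu^g]_+,\mu^h)$. Note that \eqref{eq:scalar} requires every constraint with a zero multiplier to be \emph{satisfied} at $x_k$.

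SPCQ also has a primal form. Call $(P,\cN)$ a \emph{limiting pattern} at $\bar x$ if $P\ne0$ and there is a sequence $x_k\to\bar x$ in $\cX$ with $\Pi(F(x_k))\to P$ and $\cN_\cX(x_k)\to\cN$ in the Painlev\'e--Kuratowski sense. Then $P$ is an orthogonal projector and $\cN$ is a closed convex cone. Our \textbf{main result} is the following.

\begin{theorem}\label{thm:main}
Consider \eqref{CM}, or its special case \eqref{C0}. For each $\bar x\in\cK$, the following are equivalent:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item SPCQ holds at $\bar x$;
\item there is $\sigma>0$ such that $\sigma\varphi(x)\le\cR(x)$ for all $x\in\cX$ near $\bar x$;
\item there is $\kappa>0$ such that $\dist(x,\cK)\le\kappa\varphi(x)$ for all $x\in\cX$ near $\bar x$;
\item for every limiting pattern $(P,\cN)$ at $\bar x$, the closure of $\{P(J_F(\bar x)\xi)P:\xi\in\cN^\circ\}$ contains a nonzero negative semidefinite matrix.
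\end{enumerate}
If $\cX_0:=\{x\in\cX:\varphi(x)\le B_0\}$ is compact for some $B_0>0$, then LNSC holds if and only if uniform SPCQ holds. If $\cX$ is compact, then GNSC holds if and only if uniform SPCQ holds and $\cR>0$ on $\cX\setminus\cK$.
\end{theorem}

The contribution lies in conditions (1) and (4). The equivalence of (2) and (3) is of a known type, and for $\cX=\RR^d$ it follows from \cite[Proposition~3.1]{lmy}. For compact $\cX_0$, the implications of \cite{zuo} are thus completed to
\[
\left.\begin{array}{r}
\text{uniform RCQ, or uniform MFCQ,}\\
\text{or uniform extended rCRCQ, or GNSC}
\end{array}\right\}
\ \Longrightarrow\ \text{uniform SPCQ}\ \Longleftrightarrow\ \text{LNSC}.
\]
Sections~\ref{sec:round} and~\ref{sec:equiv} prove the theorem. Section~\ref{sec:finite} turns it into a finite linear test for \eqref{C0}, and Section~\ref{sec:other} compares SPCQ with the other conditions. Section~\ref{sec:bm} gives explicit values of $\sigma$ and $B$ for the clustering model studied in \cite{zuo}.

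\begin{remark}
In \cite{zuo}, LNSC for inequalities refers to the slack system $G(x,z):=(g(x),h(x)+z)=0$ on $\cX\times\RR^m_+$. For compact $\cX_0$ this is equivalent to \eqref{eq:lnsc}. Let $\cR_G$ be the residual of the slack system. At $z=[-h(x)]_+$ we have $G=v(x)$ and $\cR_G=\cR(x)$, which gives one direction. For any $z\ge0$ we have $\varphi(x)\le\|G(x,z)\|$, and the proof of \cite[Proposition~3.1]{zuo} gives the pointwise bounds
\[
\|G(x,z)-v(x)\|\le\cR_G(x,z),\qquad \cR(x)\le(1+\|J_h(x)\|)\,\cR_G(x,z).
\]
Since $J_h$ is bounded on $\cX_0$, the other direction follows.
\end{remark}

\section{Relationships between SPCQ and the other conditions}

Throughout this section, $\bar x\in\cK$ and $A:=J_F(\bar x)$. We use three standard facts about matrices $M,M'\in\Sym^p$.
\begin{enumerate}[label=(F\arabic*)]
\item $\sum_i(\lambda_i(M)-\lambda_i(M'))^2\le\|M-M'\|^2$ \cite{hw}.
\item If $f\in C^1(\RR)$, then $M\mapsto\tr f(M)$ is differentiable with gradient $f'(M)$ \cite{lewis}.
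\item If $0<\ell<p$, both projectors below are defined, and $\lambda_\ell(M)>\lambda_{\ell+1}(M')$, then \cite{dk}
\[
\|\Pi_\ell(M)-\Pi_\ell(M')\|\le\frac{\sqrt2\,\|M-M'\|}{\lambda_\ell(M)-\lambda_{\ell+1}(M')} .
\]
\end{enumerate}

\subsection{From approximate to exact certificates}\label{sec:round}

When LNSC fails, the argument of \cite{zuo} takes a limit of normalized violations. That limit need not be a certificate. For $g(x)=(x^2,x^3)$ on $\RR$ it is $(1,0)$, and no point has this sign pattern. We will modify both the multiplier and the sequence until their patterns agree.

For $0\le\ell\le p$, define the violation that remains after the $\ell$ largest eigenvalues are discarded:
\[
\varphi_\ell(x):=\Big(\sum_{i>\ell}[\lambda_i(F(x))]_+^2\Big)^{1/2}.
\]
By (F1), $|\varphi_\ell(x)-\varphi_\ell(y)|\le\|F(x)-F(y)\|$. If $\Pi_\ell(F(x))$ is defined and $\varphi_\ell(x)>0$, then $\varphi_\ell$ is differentiable at $x$, with
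\begin{equation}\label{eq:grad}
\nabla\varphi_\ell(x)=J_F(x)^*W_\ell(x),\qquad
W_\ell(x):=\frac{\big(I-\Pi_\ell(F(x))\big)[F(x)]_+}{\varphi_\ell(x)} .
\end{equation}
For $\ell=0$ this follows from (F2) with $f(t)=[t]_+^2$. For $\ell>0$, choose $\lambda_{\ell+1}(F(x))<\alpha<\beta<\lambda_\ell(F(x))$ and a $C^1$ function $f$ that equals $[t]_+^2$ for $t\le\alpha$ and $0$ for $t\ge\beta$. Then $\varphi_\ell^2=\tr f(F(\cdot))$ near $x$, and (F2) applies again. The matrix $W_\ell(x)$ is positive semidefinite and has norm one.

An \emph{approximate certificate of rank $\ell\ge1$} is a matrix $\Lambda\succeq0$ of rank $\ell$ together with a sequence $x_k\to\bar x$ in $\cX$ that satisfies \eqref{eq:normal} and
\begin{equation}\label{eq:approx}
\lambda_\ell(F(x_k))>0,\qquad
\varphi_\ell(x_k)=o\big(\lambda_\ell(F(x_k))\big),\qquad
\Pi_\ell(F(x_k))\to\Pi(\Lambda).
\end{equation}
The first two conditions ensure that $\Pi_\ell(F(x_k))$ is defined for large $k$. This notion is modeled on the sequences of \cite{bo,ahss}. The first lemma shows how to raise its rank.

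\begin{lemma}\label{lem:rank}
Let $\Lambda\succeq0$ have rank $\ell\in\{0,\dots,p-1\}$, and let $\delta>0$. Suppose that a sequence $\{y_k\}$ satisfies
\[
\Pi_\ell(F(y_k))\to\Pi(\Lambda),\qquad \varphi_\ell(y_k)>0,\qquad W_\ell(y_k)\to W .
\]
Then $\Lambda':=\Lambda+\delta W\succeq0$ has rank $\ell'>\ell$, and a tail of $\{y_k\}$ satisfies \eqref{eq:approx} with $(\Lambda',\ell')$ in place of $(\Lambda,\ell)$.
\end{lemma}

\begin{proof}
We have $W\succeq0$ and $\|W\|=1$. Let $j\ge1$ be the rank of $W$. Passing to the limit in $\Pi_\ell(F(y_k))W_\ell(y_k)=0$ shows that $\Lambda$ and $W$ have orthogonal ranges. Hence $\ell'=\ell+j$ and $\Pi(\Lambda')=\Pi(\Lambda)+\Pi(W)$. For $1\le i\le p-\ell$,
\[
\frac{[\lambda_{\ell+i}(F(y_k))]_+}{\varphi_\ell(y_k)}=\lambda_i(W_\ell(y_k))\to\lambda_i(W).
\]
The limit is positive for $i\le j$ and zero for $i>j$. This gives the first two conditions in \eqref{eq:approx}. For large $k$ it also gives
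\[
\Pi_{\ell'}(F(y_k))=\Pi_\ell(F(y_k))+\Pi_j(W_\ell(y_k)).
\]
The last term tends to $\Pi_j(W)=\Pi(W)$, by (F3) if $j<p$ and trivially if $j=p$. The third condition follows.
\end{proof}

The next lemma is the central step. It removes the remaining violation by a displacement too small to disturb the leading eigenspace. If the removal failed, it would produce a multiplier of higher rank.

\begin{lemma}\label{lem:round}
If there is an approximate certificate at $\bar x$, then there is a certificate at $\bar x$.
\end{lemma}

\begin{proof}
Among all approximate certificates at $\bar x$, choose $(\Lambda,\{x_k\})$ with the largest rank $\ell$. If $\ell=p$, then $\Pi(F(x_k))=I=\Pi(\Lambda)$ and we are done. Assume $\ell<p$.

Put $t_k:=\lambda_\ell(F(x_k))$, so that $0<t_k\le\varphi(x_k)\to0$. By \eqref{eq:normal}, there are $w_k\in\cN_\cX(x_k)$ with $w_k\to-A^*\Lambda$. Let $L$ be a Lipschitz constant of $F$, and hence of $\varphi_\ell$, on a fixed open ball around $\bar x$. Fix $\delta>0$ and define
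\[
\Psi_k(y):=\langle w_k,x_k-y\rangle+\delta\varphi_\ell(y)+\frac1{2t_k}\|y-x_k\|^2,\qquad y\in\cX .
\]
All three terms are continuous and nonnegative on $\cX$, and the last is coercive. So $\Psi_k$ has a minimizer $y_k$ over $\cX$.

We first show that the leading eigenspace is preserved. From $\Psi_k(y_k)\le\Psi_k(x_k)=\delta\varphi_\ell(x_k)$ we get
\begin{equation}\label{eq:small}
\varphi_\ell(y_k)\le\varphi_\ell(x_k)=o(t_k),\qquad
\|y_k-x_k\|\le\sqrt{2\delta t_k\varphi_\ell(x_k)}=o(t_k).
\end{equation}
Thus $y_k\to\bar x$ and $\|F(y_k)-F(x_k)\|=o(t_k)$. By (F1) and \eqref{eq:small},
\begin{equation}\label{eq:gap}
\lambda_\ell(F(y_k))=(1+o(1))t_k,\qquad
\lambda_{\ell+1}(F(y_k))\le\varphi_\ell(y_k)=o(t_k).
\end{equation}
Hence $\Pi_\ell(F(y_k))$ is defined for large $k$. Apply (F3) with $M=F(x_k)$ and $M'=F(y_k)$. The numerator is $o(t_k)$ and the denominator is eventually at least $t_k/2$, so
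\begin{equation}\label{eq:proj}
\Pi_\ell(F(y_k))\to\Pi(\Lambda).
\end{equation}

Next we claim that $\varphi_\ell(y_k)=0$ for all large $k$. If not, pass to a subsequence along which $\varphi_\ell(y_k)>0$ and $W_\ell(y_k)\to W$. By \eqref{eq:grad}, $\Psi_k$ is differentiable at $y_k$, and its optimality condition reads
\[
-w_k+\delta J_F(y_k)^*W_\ell(y_k)+\frac{y_k-x_k}{t_k}\in-\cN_\cX(y_k).
\]
By \eqref{eq:small}, the left-hand side tends to $A^*(\Lambda+\delta W)$. So $(\Lambda+\delta W,\{y_k\})$ satisfies \eqref{eq:normal}. By \eqref{eq:proj} and Lemma~\ref{lem:rank}, it yields an approximate certificate of rank greater than $\ell$. This contradicts the choice of $\ell$ and proves the claim.

By the claim and \eqref{eq:gap}, $F(y_k)$ has exactly $\ell$ positive eigenvalues for large $k$. Therefore
\begin{equation}\label{eq:exact}
\Pi(F(y_k))=\Pi_\ell(F(y_k))\to\Pi(\Lambda).
\end{equation}

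It remains to recover \eqref{eq:normal}. For $z\in\cX$, divide the inequality $\Psi_k(y_k+\theta(z-y_k))-\Psi_k(y_k)\ge0$ by $\theta$ and let $\theta\downarrow0$. For large $k$ the function $\varphi_\ell$ is $L$-Lipschitz near $y_k$, so
\[
\Big\langle-w_k+\frac{y_k-x_k}{t_k},\,z-y_k\Big\rangle\ge-\delta L\|z-y_k\| .
\]
By \eqref{eq:moreau} and \eqref{eq:small},
\begin{equation}\label{eq:deltaL}
\limsup_{k\to\infty}\,\dist\big(A^*\Lambda,-\cN_\cX(y_k)\big)\le\delta L .
\end{equation}
Neither $\Lambda$ nor $L$ depends on $\delta$. For each integer $i\ge1$, carry out the construction with $\delta=1/i$. By \eqref{eq:exact} and \eqref{eq:deltaL}, some term $\hat x_i\in\cX$ of the resulting sequence satisfies
\[
\|\hat x_i-\bar x\|\le\frac1i,\qquad
\|\Pi(F(\hat x_i))-\Pi(\Lambda)\|\le\frac1i,\qquad
\dist\big(A^*\Lambda,-\cN_\cX(\hat x_i)\big)\le\frac{L+1}i .
\]
Then $(\Lambda,\{\hat x_i\})$ is a certificate.
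\end{proof}

\subsection{Equivalence of SPCQ and LNSC}\label{sec:equiv}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(1)$\Rightarrow$(2).} Suppose that (2) fails. Then there are points $x_k\to\bar x$ in $\cX$ with $\cR(x_k)<\varphi(x_k)/k$. In particular $\varphi(x_k)>0$, and
\[
\dist\big(J_F(x_k)^*W_0(x_k),-\cN_\cX(x_k)\big)<1/k .
\]
Along a subsequence, $W_0(x_k)\to W$, and $(W,\{x_k\})$ satisfies \eqref{eq:normal}. Lemma~\ref{lem:rank} with $\Lambda=0$ and $\delta=1$ then gives an approximate certificate. By Lemma~\ref{lem:round}, SPCQ fails.

\emph{(2)$\Rightarrow$(3).} This is the usual Ekeland-type argument. For $x\in\cX$, let $y$ minimize $\varphi(\cdot)+\frac\sigma2\|\cdot-x\|$ over $\cX$. Then $\|y-x\|\le2\varphi(x)/\sigma$, so the inequality in (2) holds at $y$ when $x$ is close enough to $\bar x$. If $\varphi(y)>0$, minimality gives $\langle\nabla\varphi(y),z-y\rangle\ge-\frac\sigma2\|z-y\|$ for all $z\in\cX$. By \eqref{eq:moreau} and \eqref{eq:grad}, this means $\cR(y)\le\frac\sigma2\varphi(y)$, a contradiction. Hence $y\in\cK$, and (3) holds with $\kappa=2/\sigma$.

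\emph{(3)$\Rightarrow$(1).} Suppose that $(\Lambda,\{x_k\})$ is a certificate. Put $P:=\Pi(\Lambda)$, $P_k:=\Pi(F(x_k))$ and $\Lambda_k:=P_k\Lambda P_k$. Then $\Lambda_k\succeq0$ and $\Lambda_k\to\Lambda$. Let $c$ be the smallest positive eigenvalue of $\Lambda$. For large $k$,
\[
\Lambda_k\succeq cP_kPP_k\succeq c(1-\|P-P_k\|)P_k\succeq\tfrac c2P_k .
\]
Since $P_kF(x_k)P_k=[F(x_k)]_+$, it follows that
\[
\langle\Lambda_k,F(x_k)\rangle=\langle\Lambda_k,[F(x_k)]_+\rangle\ge\tfrac c2\tr[F(x_k)]_+\ge\tfrac c2\varphi(x_k).
\]
Let $z_k$ be a point of $\cK$ nearest to $x_k$, and put $\rho_k:=\|x_k-z_k\|$. Then $z_k\to\bar x$. For large $k$ we have $P_k\neq0$, and hence $\rho_k>0$. Because $\langle\Lambda_k,F(z_k)\rangle\le0$ and $F$ is $C^1$,
\[
\tfrac c2\varphi(x_k)\le\langle\Lambda_k,F(x_k)-F(z_k)\rangle
=\langle A^*\Lambda,x_k-z_k\rangle+o(\rho_k).
\]
By \eqref{eq:moreau}, the last inner product is at most $\rho_k\dist(A^*\Lambda,-\cN_\cX(x_k))=o(\rho_k)$. Thus $\varphi(x_k)=o(\rho_k)$, and (3) fails.

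\emph{(1)$\Leftrightarrow$(4).} Every sequence of cones in $\RR^d$ has a convergent subsequence \cite[Theorem~4.18]{rw}. So a certificate exists if and only if there are a limiting pattern $(P,\cN)$ and a matrix $\Lambda\succeq0$ with $\Pi(\Lambda)=P$ and $-A^*\Lambda\in\cN$.

Fix a limiting pattern and work in the space $\mathcal W:=\{M\in\Sym^p:PMP=M\}$. The set $\mathcal O:=\{\Lambda\succeq0:\Pi(\Lambda)=P\}$ is a nonempty open convex cone in $\mathcal W$. Let $\mathcal C\subseteq\mathcal W$ be the closed convex cone in (4). Since $\cN^{\circ\circ}=\cN$, the dual cone of $\mathcal C$ in $\mathcal W$ is
\[
\mathcal C^*=\{\Lambda\in\mathcal W:-A^*\Lambda\in\cN\}.
\]
It suffices to show that $\mathcal C^*\cap\mathcal O=\varnothing$ exactly when $\mathcal C$ contains a nonzero $M\preceq0$. Any such $M$ has a negative inner product with each element of $\mathcal O$, so the intersection is empty. Conversely, if it is empty, separation gives a nonzero $M\in\mathcal W$ with $\langle M,\cdot\rangle\ge0$ on $\mathcal C^*$ and $\langle M,\cdot\rangle\le0$ on $\mathcal O$. Then $M\in\mathcal C$ and $M\preceq0$.

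\emph{The global statements.} By continuity of $\varphi$, LNSC implies (2) at every feasible point. If LNSC fails, there are $x_k\in\cX_0$ with $\varphi(x_k)\le1/k$ and $\cR(x_k)<\varphi(x_k)/k$. When $\cX_0$ is compact, they have a feasible cluster point, at which (2) fails.

GNSC implies LNSC and $\cR>0$ on $\cX\setminus\cK$. If $\cX$ is compact and GNSC fails, let $x$ be a cluster point of a sequence in $\cX$ with $\cR(x_k)<\varphi(x_k)/k$. If $x\in\cK$, then (2) fails at $x$. Otherwise $x$ is an infeasible point with $\cR(x)=0$, because $\cN_\cX$ has a closed graph.
\end{proof}

\begin{remark}
The moving normal cones in \eqref{eq:normal} are needed. For $\cX=[0,1]$ and $g(x)=x$, LNSC holds, yet $\mu=1$ would be a certificate if $\cN_\cX(x_k)$ were replaced by $\cN_\cX(0)$. Nor can the distance be required to vanish. For the unit disc and $g(x)=x_1-1$, the multiplier $\mu=-1$ and infeasible boundary points tending to $(1,0)$ form a certificate, but the distance is positive at every infeasible point.
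\end{remark}

The next example uses the theorem to classify a family of degenerate matrix inequalities.

\begin{example}
Let $\cX=\RR\times\RR^{d-1}$ and
\[
F(y,z)=\begin{bmatrix}y-a(z)&b(z)\\ b(z)&-y-a(z)\end{bmatrix},
\]
where $a$ and $b$ are any $C^1$ functions whose values and gradients vanish at $0$. We show that the conditions of Theorem~\ref{thm:main} hold at the origin if and only if
\begin{equation}\label{eq:ab}
a\ge(1+\varepsilon)|b|\ \text{ near }0\text{ for some }\varepsilon>0 .
\end{equation}
Here \eqref{eq:normal} means $\Lambda_{11}=\Lambda_{22}$. The eigenvalues of $F$ are $-a\pm\rho$, where $\rho:=\sqrt{y^2+b^2}$. When exactly one is positive, $P=\Pi(F)$ satisfies $P_{11}-P_{22}=y/\rho$.

Under \eqref{eq:ab}, every nearby infeasible point has exactly one positive eigenvalue and satisfies $|b|/\rho<1/(1+\varepsilon)$. So $|y|/\rho$ is bounded away from zero. A certificate would be a positive multiple of a limit of the projectors $P$, and therefore none exists.

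If \eqref{eq:ab} fails, take $z_k\to0$ with $a(z_k)<(1+1/k)|b(z_k)|$, and choose $y_k\ge0$ with $\rho_k=(1+1/k)|b(z_k)|$. The points $(y_k,z_k)$ are infeasible and tend to the origin. If $F\succ0$ at infinitely many of them, then $\Lambda=I$ gives a certificate. Otherwise $b(z_k)\neq0$ eventually and $y_k/\rho_k\to0$, so any cluster point of the projectors gives a certificate.
\end{example}

\subsection{A finite linear test for scalar constraints}\label{sec:finite}

Suppose that
\begin{equation}\label{eq:X}
\cX=\{x:c_j(x)\le0,\ j=1,\dots,m'\},
\end{equation}
where each $c_j$ is convex and $C^1$, and some $\hat x\in\cX$ satisfies $c_j(\hat x)<0$ for every non-affine $c_j$. This covers $\RR^d$, polyhedra, balls, and the set in Section~\ref{sec:bm}. Let $\cI(x):=\{j:c_j(x)=0\}$. Call a pair $(\omega,\cI)$ \emph{recurrent} at $\bar x$ if $\omega\ne0$ and every neighborhood of $\bar x$ contains a point $x\in\cX$ with $\sgn v(x)=\omega$ and $\cI(x)=\cI$. There are finitely many such pairs.

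\begin{proposition}\label{prop:finite}
Consider \eqref{C0} with $\cX$ as in \eqref{eq:X}. SPCQ holds at $\bar x$ if and only if, for each recurrent pair $(\omega,\cI)$, some $\xi\in\RR^d$ satisfies
\begin{equation}\label{eq:LP}
\langle\nabla c_j(\bar x),\xi\rangle\le0\ \ (j\in\cI),\qquad
\omega_i\,(J(\bar x)\xi)_i\le0\ \ (1\le i\le n+m),\qquad
\omega^\top J(\bar x)\xi<0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $x_k\to\bar x$ in $\cX$ with $\cI(x_k)=\cI$ for all $k$. We claim that
\[
\cN_\cX(x_k)\to\cN_\cI:=\cone\{\nabla c_j(\bar x):j\in\cI\}.
\]
By the Kuhn--Tucker theorem \cite[Theorems~28.2 and~28.3]{rock}, $\cN_\cX(x_k)=\cone\{\nabla c_j(x_k):j\in\cI\}$. So the inner limit contains $\cN_\cI$. For the outer limit, let $w_k=\sum_{j\in\cI}\gamma_{kj}\nabla c_j(x_k)\to w$ along a subsequence, with $\gamma_{kj}\ge0$. Convexity gives
\[
\langle w_k,x_k-\hat x\rangle\ge\sum_{j\in\cI}\gamma_{kj}\,|c_j(\hat x)| .
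\]
Thus the coefficients of the non-affine $c_j$ are bounded, and we may assume that they converge. The rest of the sum then converges within the fixed closed cone generated by the gradients of the affine $c_j$, $j\in\cI$. Hence $w\in\cN_\cI$, which proves the claim.

The limiting patterns are therefore the pairs $(P_\omega,\cN_\cI)$ with $(\omega,\cI)$ recurrent, where $P_\omega$ is the diagonal projector that selects the violated constraints. The matrix $P_\omega(A\xi)P_\omega$ is diagonal, and its selected entries are the numbers $\omega_i(J(\bar x)\xi)_i$ with $\omega_i\ne0$. Since $\cN_\cI^\circ$ is polyhedral, its linear image is closed. So condition (4) of Theorem~\ref{thm:main} is exactly the solvability of \eqref{eq:LP}.
\end{proof}

In words, each recurrent set of violated constraints must admit a direction that, to first order at $\bar x$, improves one of them and worsens none. For $\cX=\RR^d$, Gordan's theorem shows that quasinormality instead asks for a direction that improves all of them. The proposition does not provide an efficient way to list the recurrent pairs. Some information beyond first-order data at $\bar x$ is unavoidable, as the constraints $x^2\le0$ and $-x^2\le0$ show.

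\subsection{Relationships with RCQ, MFCQ and extended rCRCQ}\label{sec:other}

Since $\cN_\cX$ has a closed graph, \eqref{eq:scalar} implies
\begin{equation}\label{eq:abn}
\langle\mu,J(\bar x)\xi\rangle\ge0\qquad\text{for all }\xi\in\cT_\cX(\bar x).
\end{equation}
When $n=0$, the nonzero vector $\mu$ is nonnegative and supported on the active constraints, so MFCQ rules out \eqref{eq:abn}. Thus MFCQ implies SPCQ. The two conditions for equalities can be treated together. We use the constant rank theorem in the same way as \cite[Lemma~3.5]{zuo}.

\begin{proposition}\label{prop:rank}
Let $m=0$. Suppose that $J_g(\bar x)\cT_\cX(\bar x)=J_g(\bar x)\cE$ and that $\dim J_g(y)\cE$ is constant for $y\in\aff(\cX)$ near $\bar x$. Then SPCQ holds at $\bar x$. These hypotheses follow from RCQ, and also from extended rCRCQ.
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:scalar} holds. By \eqref{eq:abn} and the first hypothesis, $\mu$ is orthogonal to the subspace $J_g(\bar x)\cE$. By the constant rank theorem \cite[Theorem~9.32]{rudin}, $g$ maps a neighborhood of $\bar x$ in $\aff(\cX)$ into a $C^1$ manifold whose tangent space at $0$ is $J_g(\bar x)\cE$. Hence $\langle\mu,g(x_k)\rangle=o(\|g(x_k)\|)$. But equality of signs gives
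\[
\langle\mu,g(x_k)\rangle\ge\Big(\min_{\mu_i\ne0}|\mu_i|\Big)\|g(x_k)\|>0,
\]
a contradiction.

Under RCQ, both sets in the first hypothesis equal $\RR^n$, and full rank persists near $\bar x$. Under extended rCRCQ, the subspaces $\cT_\cX(\bar x)\cap-\cT_\cX(\bar x)\subseteq\cE$ have images of equal dimension under $J_g(\bar x)$. These images coincide, and $J_g(\bar x)\cT_\cX(\bar x)$ lies between them.
\end{proof}

The following example shows that uniform SPCQ can hold when all these conditions fail at once.

\begin{example}
Let $\cX=[-1,1]^2$, $n=0$, and
\[
h_1(x)=-x_2(2+x_2),\qquad h_2(x)=x_2-|x_1|^{3/2},\qquad h_3(x)=h_1(x)^3 .
\]
The set of violated constraints is $\{1,3\}$ if $x_2<0$, and $\{2\}$ if $x_2>|x_1|^{3/2}$. The first set recurs only at feasible points with $\bar x_2=0$, where $\xi=(0,1)$ solves \eqref{eq:LP}. For the second, $\xi=(0,-1)$ solves \eqref{eq:LP}, because the bound $x_2\ge-1$ is inactive near $\cK$. So uniform SPCQ holds, and with it LNSC.

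At the origin $\nabla h_3=0$, so MFCQ fails. By \cite[Proposition~3.3]{zuo}, RCQ fails for the slack system. Extended rCRCQ fails for that system too, since its Jacobian is surjective and extended rCRCQ would then imply RCQ. Quasinormality fails with $\mu=(0,0,1)$ and $x_k=(0,-1/k)$. GNSC fails because $\cR$ vanishes at the infeasible point $(0,-1)$. Finally, $\nabla h_2$ is not locally Lipschitz.
\end{example}

\section{Explicit constants for a nonnegative Burer--Monteiro clustering model}\label{sec:bm}

In this section $n$ is the number of data points, $s$ the number of clusters and $r$ the number of columns of the factor, with $2\le s\le\min\{n,r\}$. Let $e\in\RR^n$ be the all-ones vector. The clustering model of \cite[Section~6.1]{sahin} has the constraints
\begin{equation}\label{eq:bm}
V\in\cX:=\{V\in\RR^{n\times r}:V\ge0,\ \|V\|^2\le s\},\qquad g(V):=VV^\top e-e=0 .
\end{equation}
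LNSC for \eqref{eq:bm} is proved in \cite[Proposition~4.1]{zuo} through uniform RCQ and compactness. Like Theorem~\ref{thm:main}, that argument gives no values for $\sigma$ and $B$, although the method of \cite{zuoalg} uses both to set its penalty parameter. We obtain them by a direct estimate. Let $\sigma(B)$ be the largest $\sigma\ge0$ for which \eqref{eq:lnsc} holds.

\begin{theorem}\label{thm:bm}
For \eqref{eq:bm}, $\sigma(B)>0$ if and only if $B<\sqrt n$. For $0<B<\sqrt n$,
\[
\sigma(B)\ge\frac{2(\sqrt n-B)}{\sqrt n-B+2\sqrt s},
\qquad\text{and}\qquad \sigma(B)\le2\ \text{ if }s\ge3 .
\]
In particular, LNSC holds with $B=\sqrt n/2$ and $\sigma=2/5$ for all admissible $n,r,s$. For fixed $\theta\in(0,1)$ and $s\ge3$, we have $\sigma(\theta\sqrt n)\to2$ as $s/n\to0$.
\end{theorem}

\begin{proof}
Fix a nonzero $V\in\cX$, write $g=g(V)$, and put
\[
q:=V^\top e\ge0,\quad b:=V^\top g,\quad N:=\|q\|^2>0,\quad \tau:=\langle b,q\rangle,\quad u:=[g]_+,\quad w:=[-g]_+ .
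\]
Then $Vq=e+g$, $N=n+e^\top g$ and $J_g(V)^*g=gq^\top+eb^\top$. The element of least norm in $J_g(V)^*g+\cN_\cX(V)$ has the form
\[
R=gq^\top+eb^\top+\gamma V-Z,
\]
where $\gamma\ge0$, $\gamma(s-\|V\|^2)=0$, $Z\ge0$ and $Z_{ij}V_{ij}=0$. We have $\cR(V)=\|R\|$. Let $R=R^+-R^-$ be the decomposition into entrywise positive and negative parts.

We first bound $\tau+\gamma$. Direct calculation gives $\langle R,V\rangle=2\tau+\gamma\|V\|^2$. If $\gamma>0$, then $\gamma$ can be varied in both directions, so minimality gives $\langle R,V\rangle=0$. In that case $\tau+\gamma=\gamma(1-s/2)\le0$. If $\gamma=0$, then $\tau=\frac12\langle R,V\rangle\le\frac12\langle R^+,V\rangle$. In both cases,
\begin{equation}\label{eq:tau}
\tau+\gamma\le\tfrac12\sqrt s\,\|R^+\| .
\end{equation}

Next we bound $w$. If $g_i<0$, then
\[
(Rq)_i=Ng_i+\tau+\gamma(1+g_i)-(Zq)_i\le-Nw_i+\tau+\gamma .
\]
With \eqref{eq:tau}, this gives $Nw_i\le(R^-q)_i+\frac12\sqrt s\|R^+\|$, which is also true when $g_i\ge0$. Taking norms and using the Cauchy--Schwarz inequality, we obtain
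\begin{equation}\label{eq:w}
\|w\|\le\frac{\|R^-\|}{\sqrt N}+\frac{\sqrt{ns}}{2N}\|R^+\|\le\eta\|R\|,
\qquad \eta:=\Big(\frac1N+\frac{ns}{4N^2}\Big)^{1/2}.
\end{equation}

To bound $u$, consider a column $j$ with $q_j>0$. The numbers $\pi_i:=V_{ij}/q_j$ form a probability vector. Put
\[
M:=\max_{i:\,\pi_i>0}u_i,\qquad \bar u:=\sum_i\pi_iu_i,\qquad \bar w:=\sum_i\pi_iw_i,
\]
so that $b_j=q_j(\bar u-\bar w)$. If $M>0$ and $i$ attains the maximum, then $g_i=M$ and $Z_{ij}=0$. Hence $R_{ij}\ge q_j(M+\bar u-\bar w)$, and so
\[
q_j(M+\bar u)\le\|R_{:j}\|+q_j\bar w .
\]
This inequality is trivial if $M=0$. Define
\[
\alpha_j:=q_j\Big(\sum_i\pi_iu_i^2\Big)^{1/2},\qquad
\beta_j:=q_j\Big(\sum_i\pi_iw_i^2\Big)^{1/2},
\]
and set $\alpha_j=\beta_j=0$ if $q_j=0$. Since $\sum_i\pi_iu_i^2\le M\bar u\le\frac14(M+\bar u)^2$ and $q_j\bar w\le\beta_j$, we get $2\alpha_j\le\|R_{:j}\|+\beta_j$ for every $j$. Moreover, $Vq=e+g$ gives
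\[
\sum_j\alpha_j^2=\sum_iu_i^2(1+g_i)\ge\|u\|^2,\qquad
\sum_j\beta_j^2=\sum_iw_i^2(1+g_i)\le\|w\|^2 .
\]
The triangle inequality in $\RR^r$ now yields $2\|u\|\le\|R\|+\|w\|$. Together with \eqref{eq:w}, this shows that every nonzero $V\in\cX$ satisfies
\begin{equation}\label{eq:pointwise}
4\|g\|^2\le\big((1+\eta)^2+4\eta^2\big)\|R\|^2\le(1+\sqrt5\,\eta)^2\,\cR(V)^2 .
\end{equation}

Suppose now that $V\in\cX$ and $\|g(V)\|\le B<\sqrt n$, and put $\Delta:=\sqrt n-B$. Then $N\ge\sqrt n\,\Delta\ge\Delta^2$, so $V\neq0$. Using $s\ge2$, we find
\[
5\eta^2\le\frac{5(s+4)}{4\Delta^2}\le\frac{4s}{\Delta^2}.
\]
The lower bound on $\sigma(B)$ follows from \eqref{eq:pointwise}. As observed in \cite{zuo}, the point $V=0$ has $\cR(0)=0$ and $\|g(0)\|=\sqrt n$. Hence $\sigma(B)=0$ for $B\ge\sqrt n$.

For the upper bound, let $s\ge3$ and $0<\varepsilon\le\min\{1,B\}$. Take $V_{11}=\sqrt{1+\varepsilon}$, $V_{i2}=1/\sqrt{n-1}$ for $i\ge2$, and all other entries zero. Then $V\in\cX$ and $g(V)=(\varepsilon,0,\dots,0)^\top$. The matrix $gq^\top+eb^\top$ is nonnegative, so its entries outside the support of $V$ can be cancelled by a choice of $Z$. Its only nonzero entry on the support is $2\varepsilon\sqrt{1+\varepsilon}$, in position $(1,1)$. Thus $\sigma(B)\le2\sqrt{1+\varepsilon}$, and we let $\varepsilon\downarrow0$. The last two assertions follow by substitution, using $s\le n$.
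\end{proof}

\begin{remark}
By \eqref{eq:pointwise}, $V=0$ is the only infeasible stationary point of $\|g\|^2$ on $\cX$. The failure of GNSC noted in \cite{zuo} is therefore confined to arbitrarily small neighborhoods of that one point.
\end{remark}

\section{Conclusion}

When a residual sublevel set is compact, LNSC is equivalent to uniform SPCQ. For a given convex set $\cX$, its validity is thus determined by the Jacobian on the feasible set and the signs, or positive eigenspaces, of the constraints nearby. The same data determine the local error bound, with no compactness assumption. For the nonnegative Burer--Monteiro model, LNSC holds exactly for $B<\sqrt n$, and on $B\le\sqrt n/2$ its constant is bounded below independently of the problem size.

\begin{thebibliography}{99}\small

\bibitem{ahmr} R. Andreani, G. Haeser, L. M. Mito, and H. Ram\'irez, \emph{Sequential constant rank constraint qualifications for nonlinear semidefinite programming with applications}, arXiv:2106.00775, 2021.

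\bibitem{ahps} R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin, \emph{Primal-dual global convergence of an augmented Lagrangian method under the error bound condition}, Optimization Online, 2025; revised July 2026.

\bibitem{ahss} R. Andreani, G. Haeser, M. L. Schuverdt, and L. D. Secchin, \emph{A relaxed quasinormality condition and the boundedness of dual augmented Lagrangian sequences}, Optimization Online, 2024.

\bibitem{bo} D. P. Bertsekas and A. E. Ozdaglar, \emph{Pseudonormality and a Lagrange multiplier theory for constrained optimization}, J. Optim. Theory Appl., 114 (2002), pp.~287--343.

\bibitem{dk} C. Davis and W. M. Kahan, \emph{The rotation of eigenvectors by a perturbation. III}, SIAM J. Numer. Anal., 7 (1970), pp.~1--46.

\bibitem{santos} D. O. dos Santos, \emph{Quasinormality and pseudonormality for nonlinear semidefinite programming}, Optimization Online, 2026.

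\bibitem{goyens} F. Goyens and G. N. Grapiglia, \emph{Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints}, arXiv:2601.02134, 2026.

\bibitem{hestenes} M. R. Hestenes, \emph{Optimization Theory: The Finite Dimensional Case}, Wiley, 1975.

\bibitem{hw} A. J. Hoffman and H. W. Wielandt, \emph{The variation of the spectrum of a normal matrix}, Duke Math. J., 20 (1953), pp.~37--39.

\bibitem{kanzow} C. Kanzow and J. Kr\"uger, \emph{Convergence of the safeguarded augmented Lagrangian method under the Polyak--{\L}ojasiewicz constraint qualification for constrained composite optimization}, arXiv:2606.25567, 2026.

\bibitem{lewis} A. S. Lewis, \emph{Derivatives of spectral functions}, Math. Oper. Res., 21 (1996), pp.~576--588.

\bibitem{lmy} M. H. Li, K. W. Meng, and X. Q. Yang, \emph{On error bound moduli for locally Lipschitz and regular functions}, Math. Program., 171 (2018), pp.~463--487. Numbering as in arXiv:1608.03360.

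\bibitem{lin} Q. Lin, R. Ma, and Y. Xu, \emph{Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization}, Comput. Optim. Appl., 82 (2022), pp.~175--224.

\bibitem{minchenko} L. Minchenko and A. Tarakanov, \emph{On error bounds for quasinormal programs}, J. Optim. Theory Appl., 148 (2011), pp.~571--579.

\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{rudin} W. Rudin, \emph{Principles of Mathematical Analysis}, 3rd ed., McGraw-Hill, 1976.

\bibitem{sahin} M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, and V. Cevher, \emph{An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints}, Advances in Neural Information Processing Systems, 32 (2019).

\bibitem{ye} J. J. Ye and J. Zhang, \emph{Enhanced Karush--Kuhn--Tucker condition and weaker constraint qualifications}, Math. Program., 139 (2013), pp.~353--381.

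\bibitem{zuo} S. Zuo, Q. Lin, W. Liu, and Y. Xu, \emph{Constraint qualifications and regularity conditions for nonlinear constraint systems}, arXiv:2611.00526, 2026.

\bibitem{zuoalg} S. Zuo, Q. Lin, W. Liu, and Y. Xu, \emph{First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization}, arXiv:2611.19887, 2026.

\end{thebibliography}
\end{document}
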